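# Age of Information in the Presence of a Moving Adversary: A Logarithmic Threshold in Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the freshness of a user that is updated over a line of $n$ lossy hops. An oblivious adversary blocks at most $K$ hops per slot, chosen freely in each slot, and at most $\alpha KT$ in total over $T$ slots. Blocking lowers the delivery probability of a hop from $p$ to $r>0$. Against uniform random scheduling on one hop, consecutive blocking of a fixed target is known to be optimal. On a line, attacks on $K$ fixed hops add only $O(K)$ to the unblocked age $n/p$. We prove that, for fixed $p,r,\alpha$ and large $n$, the optimal adversary adds $\Theta(n\min\{1,K/\ln n\}^2)$, for every $K\ge1$. If $K/\ln n\to\infty$, it is asymptotically as harmful as one that blocks every hop in every slot. If $p<1$, $K\to\infty$ and $K$ is below an explicit multiple of $\ln n$, we find the added age up to a factor $1+o(1)$ in terms of a Kullback–Leibler divergence. Finally, in any network with memoryless link activations of probability at least $p$, a user $n$ hops from the source suffers no more, up to a constant factor, than on the line.

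## I. Introduction

A receiver that tracks a remote process needs its latest update to be recent. The age of information measures this requirement [1], [2]. Since age accumulates between deliveries, the harm caused by lost packets depends on their timing as well as on their number. A jammer with little energy can exploit this. It is therefore important to know what the worst attack looks like and how much age it adds.

Reference [3] considers a base station that picks its users and sub-carriers uniformly at random, and an adversary that commits to its actions in advance. It shows that the adversary should spend its budget on one target in consecutive slots. References [4], [5] study equilibria and power constraints in the same single-hop setting. Reference [6] studies a jamming game in continuous time, and [7] finds consecutive attacks optimal in remote estimation.

For multi-hop lines with memoryless links and no adversary, the average age is a sum of per-hop terms [8], [9]. References [10], [11] study gossip networks in which jammers remove a fixed set of links. The additive formula suggests that a long line with sub-carrier diversity is very robust, since an adversary that reaches $K$ of the $n$ hops can change only $K$ of the $n$ terms.

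In this paper, we show that this conclusion fails once the adversary moves. We place $n$ copies of the sub-carrier system of [3] in series. Unlike in [3]–[5], an update can now be attacked repeatedly on its way. Unlike in [10], [11], the attacked hops change over time. As in [3], the adversary observes nothing. It can nevertheless run a block down the line at a speed slightly below that of the updates. The updates pile up behind the block, and each blocked slot then delays many of them at once.

Let $p$ and $r$ be the delivery probabilities of an unblocked and a blocked hop, and let $\Delta^*$ be the worst-case age. For fixed $0<r<p\le 1$, a fixed energy fraction $\alpha$, and $n\to\infty$, we prove the following.

1. For all $1\le K\le n$, we have $\Delta^*-n/p=\Theta(n\min\{1,K/\ln n\}^2)$. In particular, an arbitrarily weak adversary that blocks one hop at a time adds order $n/\ln^2n$, whereas consecutive blocking of a fixed hop adds $O(1)$.

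2. Let $D$ be the divergence of Bernoulli$(p)$ from Bernoulli$(r)$. Then
$$\Delta^*-\frac np=(1+o(1))\,\frac{\alpha n}{p}\,\frac{\kappa^2}{2(1-\kappa)},\qquad \kappa=\frac{KD}{p\ln n}.\tag{1}$$
This holds if $p<1$, $K\to\infty$ and $K\le\ln n\big/\ln\frac{p(1-r)}{r(1-p)}$. It also holds if $p=1$ and $K=o(\ln n)$.

3. If $K/\ln n\to\infty$, then $\Delta^*\sim n/r$, which is the age when all hops are always blocked.

4. In any network whose links are active with probability at least $p$, i.i.d. over slots, an adversary with $K=o(\ln n)$ raises the age of a user at distance $n$ by a factor of only $1+o(1)$.

Several of our tools have precedents. Tracing an update backwards in time extends the trains of [3] and is close to the percolation view of age in [12]. Our upper bound is inspired by Lorden's bound for change detection [13]. A moving block resembles a moving bottleneck in road traffic [14]. The gain that we iterate in Lemma 7 is related to stochastic Stokes drift [15]. Random walks under adaptive control are studied in [16], and slowdown by time-dependent permutations of a tree is studied in [17]. Our proofs use no results from these works.

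## II. System Model and Problem Formulation

The network has nodes $0,1,\ldots,n$. Node $0$ is a base station that always has a fresh update, and node $n$ is the user. Hop $i$ joins node $i-1$ to node $i$. In each slot, a hop delivers with probability $p$ if it is not blocked and with probability $r$ if it is blocked, independently over hops and slots. We assume $0<r<p\le1$. The ages satisfy $a_0(t)=0$ and, for $i\ge1$, $a_i(1)=1$ and
$$a_i(t+1)=\begin{cases}a_{i-1}(t)+1,&\text{if hop $i$ delivers in slot $t$,}\\ a_i(t)+1,&\text{otherwise.}\end{cases}$$

For example, let each node run the algorithm of [3]. It picks uniformly one of $N$ receivers, among which is the next node, and one of $N_{sub}\ge2$ sub-carriers. Blocking a hop means jamming one sub-carrier there. Then $p=1/N$ and $r=p(1-1/N_{sub})$.

We write $\sigma_i(t)=0$ if hop $i$ is blocked in slot $t$, and $\sigma_i(t)=1$ otherwise. The adversary is *oblivious*: it fixes $\sigma$ before the system starts. For $0<\alpha\le1$, the worst-case age is
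$$\begin{aligned}\Delta^*=\limsup_{T\to\infty}\ \max_\sigma\quad&\frac1T\sum_{t=1}^T\mathbb E[a_n(t)]\\ \text{s.t.}\quad&\sum_{t=1}^T\sum_{i=1}^n(1-\sigma_i(t))\le\alpha KT,\\ &\sum_{i=1}^n(1-\sigma_i(t))\le K,\quad t=1,\ldots,T.\end{aligned}\tag{2}$$
Clearly, $\Delta^*$ is non-decreasing in $K$. One may also read $p$ and $r$ as the reliabilities of links that can be used in every slot. Always forwarding the freshest update is then optimal on every sample path, so $\Delta^*$ is the minimax age over all forwarding policies.

Throughout, $p,r,\alpha$ are fixed, $K$ may depend on $n$, and $n\to\infty$ after $T\to\infty$. We define $\kappa$ as in (1), with
$$D=p\ln\frac pr+(1-p)\ln\frac{1-p}{1-r},$$
where the second term is $0$ if $p=1$. For $p<1$, we also define
$$\theta^*=\ln\frac{p(1-r)}{r(1-p)}.$$

## III. Analysis of Age

We first express the age through a random walk. A *pattern* is a finite set $B\subset\mathbb Z^2$ of blocked pairs (slot, position). Let $U_t$ be i.i.d. uniform on $[0,1]$. A *walker* at position $X_t$ steps to $X_t+1$ in slot $t$ if $U_t<r$, or if $r\le U_t<p$ and $(t,X_t)\notin B$. Otherwise, it stays.

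A slot with $r\le U_t<p$ and $(t,X_t)\in B$ is a *lost step*. The *free walker* $S_t$ has the same starting point and steps whenever $U_t<p$. Thus, $S_t-X_t$ is the number of steps lost so far.

All walkers share the $U_t$. Since steps have length one, a walker never overtakes another one, and enlarging $B$ never advances a walker. We refer to these two facts as *monotonicity*.

To a blocking matrix $\sigma$, we associate the pattern $B=\{(T+1-t,\,n-i):\sigma_i(t)=0\}$. The constraints in (2) say that $|B|\le\alpha KT$ and that $B$ has at most $K$ pairs per slot. Let $\tau_s$ be the time that a walker launched from position $0$ in slot $s$ needs to reach position $n$.

**Lemma 1.** *We have $n/p\le\mathbb E[\tau_s]\le n/r$ and, uniformly in $\sigma$ and $T$,*
$$\sum_{t=1}^T\mathbb E[a_n(t)]=\sum_{s=1}^T\mathbb E[\tau_s]+O(n^2).$$

**Proof:** By monotonicity, $\tau_s$ lies stochastically between sums of $n$ independent geometric variables with parameters $p$ and $r$, respectively. Unroll the recursion for $a_n(t)$ through slots $t-1,t-2,\ldots,1$. The node index drops by one exactly when the current hop delivers. Hence, $a_n(t)$ has the law of $\min\{\tau_{T+2-t},t\}$. Removing the minimum changes the sum by at most the second moment of the larger geometric sum, which is $O(n^2)$. Shifting the index by one changes it by $O(n)$. ∎

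In particular, an adversary confined to $K$ fixed hops adds at most $K(1/r-1/p)$ to the age, whichever slots it selects.

We now bound the harm done by an arbitrary adversary. The next lemma states that each lost step costs an oblivious adversary logarithmically many blocked pairs.

**Lemma 2.** *For any starting point and any pattern with at most $M$ pairs, the total number $L$ of lost steps satisfies*
$$\mathbb E[L]\le(1+o(1))\frac{DM}{\ln M},$$
*where $o(1)\to0$ as $M\to\infty$, uniformly in the pattern and the starting point.*

**Proof:** In each slot, toss an independent coin with head probability $(p-r)/(1-r)$. Mark the slot if the walker is on $B$, stays, and gets heads. The path and the marks have the same joint law as the path and the lost steps. We therefore let $L$ count the marks. Let $P$ be the law of the path and the coins up to the last slot of $B$.

For $d\ge1$, let $Q_d$ be the law obtained when the walker steps with probability $p$ everywhere after its $d$th mark. Let $m_d$ be the expected number, under $Q_d$, of visits to $B$ after that mark. By the chain rule, $\mathrm{KL}(Q_d\|P)=Dm_d$.

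A walker with law $Q_d$ can be realized by following $X_t$ until its $d$th lost step, and $S_t-d$ afterwards. A pair $(t,x)\in B$ satisfies $x=S_t-d$ for at most one $d$. Hence,
$$\sum_{d\ge1}m_d\le M.\tag{3}$$

Fix an integer $h\ge1$ and let $A_d=\{d\le L<d+h\}$. At most $h$ of these events occur together, so $\sum_dP(A_d)\le h$. We have $Q_d(L\ge d)=P(L\ge d)$. Since every mark is a visit to $B$, we also have $Q_d(L\ge d+h)\le m_d/h$. Thus, $\sum_dQ_d(A_d)\ge\mathbb E[L]-M/h$.

Apply the Donsker–Varadhan inequality $\mathrm{KL}(Q\|P)\ge\mathbb E_Q[f]-\ln\mathbb E_P[e^f]$ to $f=\mathbf 1_{A_d}\ln\lambda$, with $\lambda>1$. It gives $Dm_d\ge Q_d(A_d)\ln\lambda-\lambda P(A_d)$. Summing over $d$ and using (3),
$$\mathbb E[L]\le\frac{DM+\lambda h}{\ln\lambda}+\frac Mh.$$
The choice $h=\lceil\ln^2M\rceil$ and $\lambda=M/\ln^3M$ completes the proof. ∎

Lemma 2 concerns one walker, but a blocked pair can delay many. The following theorem accounts for this sharing.

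**Theorem 1.** *If $\limsup\kappa<1$, then*
$$\Delta^*-\frac np\le(1+o(1))\,\frac{\alpha n}{p}\,\frac{\kappa^2}{2(1-\kappa)}.$$

**Proof:** Fix $\varepsilon\in(0,1/4)$ so small that $\kappa'=\kappa/(1-3\varepsilon)$ satisfies $\limsup\kappa'<1$. Let
$$W=n^{1-\varepsilon},\qquad b=n^{2/3},\qquad M=\frac{(1-3\varepsilon)W\ln n}{D}=\frac{KW}{p\kappa'}.$$
The *lag* of a pair $(t,x)$ is $pt-x$. The lag of a walker changes by at most one per slot, and it grows by $p\tau_s-n$ between launch and arrival. *Strip* $j$ consists of the pairs with lag in $[jW,(j+1)W)$. A strip is *light* if it contains at most $M$ pairs of $B$, and *heavy* otherwise.

We first show that light strips are hard to cross. Take a walker launched below a light strip $j$. Condition on its history up to the first time that its lag is at least $jW+b$. With probability $1-o(1)$, it arrives within $\lceil2n/r\rceil$ further slots, and the progress of $S$ stays within $b$ of its mean throughout these slots.

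On this event, the lag never drops below $jW$, because lost steps only raise it. Until it reaches strip $j+1$, the walker therefore moves as if only the pairs in strip $j$ were blocked. It needs at least $W-2b-1$ lost steps to get there. By Lemma 2 and Markov's inequality, the conditional probability of getting there by its arrival is at most
$$(1+o(1))\frac{DM}{W\ln M}+o(1)=\frac{1-3\varepsilon}{1-\varepsilon}+o(1)\le1-\varepsilon.$$

Let $l(j,k)$ be the number of light strips strictly between strips $j$ and $k$. By successive conditioning, a walker launched in strip $j$ reaches strip $k>j$ with probability at most $(1-\varepsilon)^{l(j,k)}$. Each strip contains at most $W/p+1$ launches. Hence,
$$\sum_{s=1}^T\big(p\,\mathbb E[\tau_s]-n\big)\le TW+W\Big(\frac Wp+1\Big)\sum_{j<k}(1-\varepsilon)^{l(j,k)},\tag{4}$$
where $j$ runs over the $O(T/W)$ strips that contain launches.

We now use the two constraints in (2). By the first, there are at most $\alpha KT/M=\alpha p\kappa'T/W$ heavy strips. For the second, consider a run of consecutive strips, of which $h$ are heavy and $l$ are light. Positions in $B$ lie in $[0,n)$, so the blocked pairs of the run occupy at most $((h+l)W+n+1)/p$ slots. Thus, $hM\le K((h+l)W+n+1)/p$, that is,
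$$h\le\frac{\kappa'}{1-\kappa'}\Big(l+\frac{n+1}W\Big).\tag{5}$$

Let $l_0=\lceil\ln^2n\rceil$. By (5), each $j$ has $O(l+n)$ indices $k$ with $l(j,k)=l$. The terms of the last sum in (4) with $l(j,k)\ge l_0$ therefore add up to $o(1)$ for each $j$. Among the other terms, each $j$ has at most $l_0$ light partners $k$, and each heavy $k$ has at most $l_0$ light partners $j$. All these terms together contribute $O(l_0T/W)$.

It remains to count the pairs of heavy strips with $l(j,k)<l_0$. The partners of a heavy strip, on both sides, lie in one run with at most $2l_0$ light strips. Using (5), and noting that each pair is counted twice, the number of such pairs is at most
$$\frac12\cdot\frac{\alpha p\kappa'T}W\cdot(1+o(1))\frac{\kappa'n}{(1-\kappa')W}.$$
The right side of (4) is thus at most
$$O(l_0WT)+(1+o(1))\frac{\alpha nT\kappa'^2}{2(1-\kappa')}.$$
Since $K\ge1$, we have $l_0W=o(n\kappa^2)$. Divide by $pT$, apply Lemma 1, and let $\varepsilon\to0$. ∎

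Next, we construct attacks that meet this bound. A *$(t,\ell,E)$-push* is a pattern in slots $0,\ldots,t-1$, with at most $K$ pairs per slot, under which the walker with $X_0=0$ satisfies
$$\mathbb P(X_t>pt-\ell)\le e^{-E}.$$
We call $E$ its *exponent* and $\ell/t$ its *drag*. A push remains a push if $\ell$ or $E$ is decreased.

To *place* a push at slot $t_0$ and real position $z$, we translate it by $(t_0,\lfloor z\rfloor)$. By monotonicity, all walkers at or behind $z$ at time $t_0$ are then at or behind $z+pt-\ell$ at time $t_0+t$, unless the push fails. Failure has probability at most $e^{-E}$ and depends only on $U_{t_0},\ldots,U_{t_0+t-1}$. Placing $k$ copies end to end, which we call *chaining*, gives a $(kt,k\ell,E-\ln k)$-push.

The following lemma converts reliable pushes into age. Let $E_n=\ln n+2\ln\ln n$.

**Lemma 3.** *Suppose that for all large $n$ there is a $(t,ut,E_n)$-push with $t\le\sqrt n$, $u\le p-r$ and $u=\Omega(1/\ln n)$. Then*
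$$\Delta^*-\frac np\ge(1-o(1))\,\frac{\alpha n}p\,\frac{(u/p)^2}{2(1-u/p)}.$$

**Proof:** Chain $k=\lfloor(n-1)/((p-u)t)\rfloor$ copies. The total duration is $t'=n/(p-u)-O(\sqrt n)$. Except with probability $ke^{-E_n}=O(1/\ln^2n)$, the walker launched in slot $0$ has not reached $n$ by time $t'$. Walkers launched later are behind it. Together with $\mathbb E[\tau_s]\ge n/p$, this gives, for $0\le s<t'$,
$$\mathbb E[\tau_s]-\frac np\ge\Big(\frac{nu}{p(p-u)}-s-O\Big(\frac n{\ln^2n}\Big)\Big)^+.$$
The sum over $s$ is at least $(1-o(1))\,n^2u^2/(2p^2(p-u)^2)$.

Pairs outside positions $0,\ldots,n-1$ do not affect arrival times and are discarded. The adversary plays the resulting pattern $\lfloor\alpha T/t'\rfloor$ times in succession, which is feasible. By monotonicity, each repetition contributes at least the above sum. Lemma 1 gives the claim. ∎

The simplest push is a block that moves at constant speed. For $\theta>0$, let
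$$\varphi(\theta)=\ln(1-r+re^\theta),\qquad c(\theta)=\varphi(\theta)/\theta.$$
Then $r<c(\theta)<1$, and $c(\theta)\to r$ as $\theta\to0$. For $p<1$, let $c^*=c(\theta^*)$ and $u^*=p-c^*$. Since $\varphi(\theta^*)=\ln\frac{1-r}{1-p}$, we have
$$u^*\theta^*=D,\qquad 0<u^*<p-r.\tag{6}$$

**Lemma 4.** *Let $\theta>0$, $c=c(\theta)$, and let $1\le w\le K$ be an integer. For every $t$, blocking the positions in $[cj,cj+w)$ in slots $j=0,\ldots,t-1$ is a*
$$\big(t,\ (p-c)t-w,\ \theta(w-1+c)-\ln t\big)\text{-push}.$$

**Proof:** The process $Z_j=X_j-cj$ starts at $0$ and rises by at most $1-c$ per slot. Suppose that $Z_t>w$. Then there is a slot $i<t$ with $Z_i\in[0,1-c)$, after which $Z$ first leaves $[0,w)$ at the top. While $Z_j\in[0,w)$, the walker is blocked, so $e^{\theta Z_j}$ is a martingale. By optional stopping, this event has probability at most $e^{\theta(1-c-w)}$ for each $i$. A union bound over $i$ completes the proof. ∎

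The speed $c^*$ gives drag $u^*$ and exponent about $KD/u^*$. The next lemma obtains the same product $KD$ at every smaller drag. It uses a comb of short blocks that move at speed $c^*$ inside a faster envelope.

**Lemma 5.** *Let $p<1$ and fix $0<u<u^*$. As $K\to\infty$, there is a push with duration $K^2$, drag $u-o(1)$ and exponent $(1-o(1))KD/u$.*

**Proof:** Fix a small $\varepsilon>0$ with $(1-2\varepsilon)u^*>(1-\varepsilon)u$. For small $\rho>0$ with $1/\rho$ an integer, let
$$\bar\theta=\frac{(1-2\varepsilon)\rho D}u,\qquad\theta_0=\bar\theta-(1-\varepsilon)\rho\theta^*,\qquad\gamma=(u^*-u)\bar\theta.$$
By (6), $\theta_0>0$ and $u^*\theta_0=\gamma-\varepsilon\rho D$. We fix $\rho$ so small that $\theta_0<\varepsilon\theta^*$ and
$$\ln(1-p+pe^{\theta_0})-c^*\theta_0=u^*\theta_0+O(\rho^2)<\gamma.\tag{7}$$
Since $\bar\theta-\theta_0<\rho(\theta^*-\theta_0)$, there is a smooth $1$-periodic function $\vartheta$ with values in $[\theta_0,\theta^*]$ and mean $\bar\theta$ that equals $\theta_0$ on $[\rho,1]$.

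Fix a large integer $m$, and let $w=\lfloor K/m\rfloor$, $R=w/\rho$ and $c=p-u$. In slot $j$, block the positions $x$ with
$$cj\le x<cj+mR\qquad\text{and}\qquad(x-c^*j)\bmod R\in[0,w).$$
There are $mw\le K$ of them. Define
$$\psi(y)=\int_0^y\vartheta(z/R)\,dz,\qquad V_j=e^{\psi(X_j-c^*j)-\gamma j},\qquad Z_j=X_j-cj.$$
We have $\psi''=O(1/R)$ and $|\psi(y)-\bar\theta y|\le\bar\theta R$. Since $\gamma=(c-c^*)\bar\theta$, it follows that $|\ln V_j-\bar\theta Z_j|\le\bar\theta R$.

Suppose that $Z_j\in[0,mR)$, and write $\theta=\psi'(X_j-c^*j)$. At a blocked position, the conditional mean of $V_{j+1}/V_j$ is $\exp(\varphi(\theta)-c^*\theta-\gamma+O(1/R))$. By convexity, $\varphi(\theta)\le c^*\theta$ on $[0,\theta^*]$, so this mean is at most one for large $K$. At an unblocked position, $\theta=\theta_0$, and (7) gives the same conclusion. Thus, $V$ is a supermartingale while $Z\in[0,mR)$.

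As in Lemma 4, the probability that $Z$ reaches $mR$ within $K^2$ slots is at most $K^2e^{-\bar\theta R(m-3)}$. Here $\bar\theta R=(1-2\varepsilon)wD/u$. The drag is $u-mR/K^2=u-O(1/K)$. Since $\varepsilon$ is arbitrarily small and $m$ is arbitrarily large, the lemma follows. ∎

When $K=o(\ln n)$, these pushes fail too often for Lemma 3. The following lemma raises the exponent while nearly preserving the product of drag and exponent.

**Lemma 6.** *Suppose that there is a $(t,\ell,E)$-push with $\ell>0$, $E\ge10$ and $\beta=\sqrt{tE}/\ell\le1/2$. Then, for all $\Gamma$ above an absolute constant, there is a push with exponent $\Gamma E$, duration at most $\Gamma^6t$, and drag at least*
$$(1-o(1))(1-\beta)\Big(1-\frac9E\Big)\frac\ell{\Gamma t}.$$
*The $o(1)$ term depends only on $\Gamma$ and vanishes as $\Gamma\to\infty$.*

**Proof:** We first repeat a push $m$ times over the same range of lags. Let $b=m\sqrt{tE/2}$. Place copy $i$ at slot $it$ and position $pit+b$, for $i=0,\ldots,m-1$. The copies fail independently, so all of them fail with probability at most $e^{-mE}$.

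By Hoeffding's maximal inequality, the progress of $S$ exceeds its mean by more than $b$ on some initial segment of these $mt$ slots with probability at most $e^{-2b^2/(mt)}=e^{-mE}$. The same holds for final segments.

Outside these three events, the walker is at or behind the starting position of every copy. Some copy $i$ succeeds, so $X_{(i+1)t}\le p(i+1)t+b-\ell$, and hence $X_{mt}\le pmt+2b-\ell$. Applying this construction to a chain of $k$ copies, with $\ln k<E$, we obtain a
$$\big(mkt,\ \ k\ell-m\sqrt{2ktE},\ \ m(E-\ln k)-\ln3\big)\text{-push}.\tag{8}$$

With $k=32$ and $m=2$, (8) gives a $(64t,\,32\ell(1-\beta/2),\,2E-9)$-push. Its value of $\beta$ is at most $\sqrt{128}\,\beta/24\le\beta/2$. After $j$ such steps, we have a push with duration $64^jt$, exponent $E^{(j)}=2^j(E-9)+9$, and drag at least $2^{-j}(1-\beta)\ell/t$.

Choose $j$ with $\sqrt\Gamma/2<2^j\le\sqrt\Gamma$, so that $\sqrt\Gamma E/20\le E^{(j)}\le\sqrt\Gamma E$. Apply (8) once more, with $k=\lceil\Gamma^2\rceil$ and
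$$m=\Big\lceil\frac{\Gamma E+\ln3}{E^{(j)}-\ln k}\Big\rceil=(1+o(1))\frac{\Gamma E}{E^{(j)}}=O(\sqrt\Gamma).$$
The exponent is now at least $\Gamma E$, and the duration is $O(\Gamma^{11/2})\,t$. The drag is multiplied by $(1-O(m/\sqrt k))/m=(1-o(1))/m$. Since $E^{(j)}\ge2^j(E-9)$, the claim follows. ∎

We can now determine the worst-case age.

**Theorem 2.** *The expression (1) for $\Delta^*$ holds in each of the following cases:*

*(a) $p<1$, $K\to\infty$ and $K\le(\ln n)/\theta^*$;*

*(b) $p=1$ and $1\le K=o(\ln n)$.*

*Moreover, for every $p$, if $K/\ln n\to\infty$, then $\Delta^*=(1-o(1))\,n/r$.*

**Proof:** In case (a), (6) gives $\kappa\le u^*/p<1$. In case (b), $\kappa\to0$. Theorem 1 thus gives the upper bound in both cases. We obtain the lower bound from Lemma 3.

*In case (a),* we may pass to a subsequence and assume that $\kappa\to\kappa_0$. If $\kappa_0>0$, fix $0<u<p\kappa_0$. The push of Lemma 5 has exponent $(1-o(1))(p\kappa_0/u)\ln n\ge E_n$. Apply Lemma 3 and let $u\uparrow p\kappa_0$.

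If $\kappa_0=0$, use Lemma 4 with $\theta=\theta^*$, $w=K$ and $t=K^2$. This push has drag $u^*-o(1)$ and exponent $E=(1-o(1))\theta^*K$, and its value of $\beta$ tends to $0$. Apply Lemma 6 with $\Gamma=E_n/E\to\infty$. The new push has exponent $E_n$, polylogarithmic duration, and drag $(1-o(1))u^*\theta^*K/\ln n$. By (6), this drag is $(1-o(1))p\kappa$, as required.

*In case (b),* we have $\varphi(\theta)=\theta-D+O(e^{-\theta})$ as $\theta\to\infty$. Use Lemma 4 with $w=K$, $t=\lceil\ln^2n\rceil$ and $\theta=(\ln n+5\ln\ln n)/K$. Then $\theta(1-c)\to D$. The exponent is at least $E_n$ for large $n$, and the drag is $1-c-K/t=(1-o(1))\kappa$, as required.

*For the last statement,* fix small $\theta,\varepsilon>0$. Let $c=c(\theta)$, $w=\lceil2\ln n/\theta\rceil+1$ and $t=\lfloor(n-1-w)/c\rfloor$. The block of Lemma 4 keeps the walkers behind it from arriving for $t$ slots, except with probability $O(1/n)$. Start such a block every $\lceil\varepsilon n\rceil$ slots. This uses $O(\ln n)\le\alpha K$ pairs per slot, so it is feasible. By monotonicity, all but $O(n)$ of the walkers satisfy $\mathbb E[\tau_s]\ge n/c-\varepsilon n-o(n)$. Let $\theta,\varepsilon\to0$ and apply Lemma 1. ∎

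Theorem 2 does not cover $p<1$ with $K=1$, which is the constraint of [3]. A single blocked position is a weak obstacle, and the walker soon diffuses away from it. We show that its effect can nevertheless be amplified without limit.

Let $p<1$. Call a pattern $G$ in slots $0,\ldots,t-1$ *thin* if it has at most one pair per slot. Let $d_G(x)$ be the expected number of steps lost by the walker with $X_0=x$. This function has finite support. The *yield* of $G$ is
$$\mu(G)=\frac1{tp(1-p)}\sum_{x\in\mathbb Z}d_G(x).$$
The next proof scatters copies of any thin pattern in a slowly moving cloud, and shows that the result is a thin pattern with a larger yield.

**Lemma 7.** *For $0<r<p<1$, the yields of thin patterns are unbounded.*

**Proof:** For $\eta>0$, let
$$g(z)=\frac\eta{\cosh z},\qquad f=\frac{g+g'/2}{1+g},\qquad I(\eta)=\int_{\mathbb R}f=\int_{\mathbb R}\frac g{1+g}.$$
The last equality holds because $g'/(1+g)$ integrates to zero. Since $|g'|\le g$, the function $f$ is positive. It is also Lipschitz and of bounded variation. The function $I$ is a continuous increasing bijection of $(0,\infty)$, and $I(\eta)<\int g=\pi\eta$.

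We claim that if a thin pattern has yield $I(\eta)$, then the supremum $\mu^*$ of all yields is at least $\pi\eta$. This proves the lemma. Indeed, a single pair shows that $\mu^*>0$. If $\mu^*$ were finite, the claim and continuity would give $\mu^*\ge\pi I^{-1}(\mu^*)>\mu^*$.

To prove the claim, let $G$ have duration $t$ and yield $\mu=I(\eta)$, and write $v=tp(1-p)$. Fix a large $\omega$, and let $h\to\infty$. We run $R=\lceil\omega h^2/v\rceil$ rounds of $t$ slots. Let $y_j=j(pt-v/h)$. In round $j=0,\ldots,R-1$, play $G$ shifted in space by a random integer $z$, drawn with probability proportional to $f((z-y_j)/h)$. The shifts are independent and are drawn in advance. Each realization is a thin pattern.

Let $Z_j=(X_{jt}-y_j)/h$. The normalizing constant of each shift is $h\mu+O(1)$. Given the walker's past, the expected number of steps lost in round $j$ is therefore
$$\frac{\sum_zd_G(X_{jt}-z)\,f((z-y_j)/h)}{h\mu+O(1)}=\frac{vf(Z_j)}h+O(h^{-2}),$$
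uniformly in $Z_j$. The number lost is at most $t$, and it is non-zero with probability $O(1/h)$. The free progress in a round has mean $pt$ and variance $v$. Hence, $Z_{j+1}-Z_j=O(1/h)$, and its first two conditional moments are
$$\frac{v(1-f(Z_j))}{h^2}+O(h^{-3})\qquad\text{and}\qquad\frac v{h^2}+O(h^{-3}).$$

Let $\Phi(z)=z+\int_0^zg$. By the definition of $f$, we have $(1-f)\Phi'+\Phi''/2=1$. Taylor's formula gives $\mathbb E[\Phi(Z_R)-\Phi(Z_0)]=\omega+o(1)$. On the other hand,
$$Z_R-Z_0=\omega+\xi-L/h+o(1),\tag{9}$$
where $L$ is the total number of lost steps, and $\xi$ has mean $0$ and variance $\omega+o(1)$. Taking expectations and subtracting, we obtain, uniformly in $Z_0$,
$$\frac{\mathbb E[L]}h=\mathbb E\Big[\int_{Z_0}^{Z_R}g\Big]+o(1).\tag{10}$$

In particular, $\mathbb E[L]/h\le\pi\eta+o(1)$. By (9) and the inequalities of Chebyshev and Markov, $Z_R-Z_0\ge\omega-\omega^{2/3}$ with probability $1-O(\omega^{-1/3})$. If $Z_0\in[-\omega+2\omega^{2/3},-\omega^{2/3}]$, this event implies $[Z_0,Z_R]\supseteq[-\omega^{2/3},\omega^{2/3}]$. For these starting points, (10) gives $\mathbb E[L]\ge h(\pi\eta-\delta_\omega-o(1))$, where $\delta_\omega\to0$ as $\omega\to\infty$.

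There are at least $h(\omega-3\omega^{2/3})-1$ such starting points. The yield is normalized by $Rv=\omega h^2+O(1)$. Thus, the mean yield is at least $(1-3\omega^{-1/3})(\pi\eta-\delta_\omega)-o(1)$, and some realization does at least as well. Letting $\omega\to\infty$ proves the claim. ∎

With this lemma, we obtain the order of the worst-case age for every $K$.

**Theorem 3.** *For fixed $0<r<p\le1$ and $0<\alpha\le1$, there are $c_1,c_2>0$ such that, for all large $n$ and all $1\le K\le n$,*
$$c_1\,n\min\Big\{1,\frac K{\ln n}\Big\}^2\le\Delta^*-\frac np\le c_2\,n\min\Big\{1,\frac K{\ln n}\Big\}^2.$$

**Proof:** The upper bound follows from Theorem 1 if $\kappa\le1/2$, and from $\Delta^*\le n/r$ otherwise.

We next prove the lower bound for $K=1$. Theorem 2 covers $p=1$, so let $p<1$. Take a thin pattern $G$ with duration $t$ and large yield $\mu$. Let $v=tp(1-p)$, and let $h$ be a large integer. Run $R=\lceil6h^2/(\mu v)\rceil$ rounds. In round $j$, play $G$ shifted by an independent uniform integer in $[jpt-3h,\,jpt+3h)$.

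Let $Y_j=jpt-X_{jt}$, with $X_0=0$. While $|Y_j|\le2h$, the expected number of steps lost in a round is exactly $\mu v/(6h)$. Thus, $Y_j-j\mu v/(6h)$, stopped when $|Y_j|>2h$, is a martingale. Its increments have conditional variance at most $v+O(1/h)$, so its variance at round $R$ is at most $7h^2/\mu$ for large $h$.

By Kolmogorov's inequality, the martingale stays within $h/2$ of zero with probability at least $1-28/\mu$. On this event, it is never stopped, and $Y_R\ge h/2$. If $\mu\ge28e^{10}$, some realization of the shifts is therefore an $(Rt,h/2,10)$-push. It satisfies $\beta^2\le280/(\mu p(1-p))$. By Lemma 7, we can choose $\mu$ so large that also $\beta\le1/2$.

This push does not depend on $n$. Lemma 6 with $\Gamma=E_n/10$ turns it into a push with exponent $E_n$, polylogarithmic duration and drag of order $1/\ln n$. Lemma 3 gives $\Delta^*-n/p=\Omega(n/\ln^2n)$.

Finally, let $\delta_n=(\Delta^*-n/p)/n$. Suppose that $\delta_n/\min\{1,K/\ln n\}^2\to0$ along some sequence of pairs $(n,K)$ with $n\to\infty$. Along a subsequence, one of three cases holds.

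- $K$ is bounded. This contradicts the case $K=1$, since $\Delta^*$ is non-decreasing in $K$.
- $K\to\infty$ and $K=o(\ln n)$. This contradicts Theorem 2.
- $K/\ln n$ is bounded away from zero. Then $\delta_n\to0$, and we can choose $K'\to\infty$ with $K'=o(\ln n)$ and $\delta_n=o((K'/\ln n)^2)$. Since eventually $K'\le K$, this contradicts Theorem 2 for $K'$. ∎

## IV. Modified System Model: General Networks

We now ask whether some other topology is more fragile than the line. Consider any finite directed graph with a source, and a user at hop distance $n\ge2$ from it. In each slot, a random set of links is active. These sets are i.i.d. over slots, and each link is active with probability at least $p$. Dependence within a slot is arbitrary.

The oblivious adversary blocks at most $K$ nodes per slot and at most $\alpha KT$ in total. A blocked node has all of its transmissions in that slot erased with probability $q=1-r/p$, according to an independent coin. All other active links deliver. Every node keeps and sends its freshest update. Let $\Delta_0$ be the average age of the user without an adversary, and let $\Delta^*$ be the worst-case average age. Note that $\Delta_0\ge n$.

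**Theorem 4.** *There is a constant $C$, depending only on $p$ and $r$, such that in every such network*
$$\Delta^*-\Delta_0\le C\Big(\frac{\alpha K^2n}{\ln^2n}+n^{2/3}\Big).$$
*In particular, $\Delta^*=(1+o(1))\Delta_0$ if $K=o(\ln n)$.*

**Proof:** Reverse time as in Lemma 1, and let $B$ be the set of blocked pairs (slot, node). The walker is replaced by a growing set of nodes. It starts in slot $s$ with the user alone. In each slot, it gains all nodes that deliver into it. Let $\tau_s$ be the time at which it gains the source.

Following a shortest path shows that $\tau_s$ is stochastically at most a sum of $n$ independent geometric variables with parameter $r$. The identity in Lemma 1 then holds with the same proof. With $n'=\lceil2n/r\rceil$, we also have $\mathbb E[(\tau_s-n')^+]=O(1)$.

The *frontier* of a set consists of the nodes outside it that have a link into it. We define a slower process. Call a slot *spoiled* if the coin of some blocked node on its frontier shows an erasure. In a spoiled slot, the slower set does not change. In any other slot, it grows along the active links. By induction, it is contained in the true set.

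Whether a slot is spoiled does not depend on the active links of that slot. We may therefore draw the active sets of the unspoiled slots, in order, from a separate i.i.d. sequence. The slower process then runs through an unblocked process $A_0,A_1,\ldots,A_{\tau^0}$ that is independent of the coins, with $\mathbb E[\tau^0]=\Delta_0$. If $L_s$ is the number of spoiled slots, then $\tau_s\le\tau^0+L_s$. Hence,
$$\mathbb E[\tau_s]-\Delta_0\le\mathbb E\big[\min\{L_s,n'\}\,\mathbf 1\{\tau^0\le n'\}\big]+O(1).\tag{11}$$

Only marginal laws enter (11), so we use the same $(A_k)$ for all $s$. Condition on it, with $\tau^0\le n'$. Let $I_j$ be the set of $k<\tau^0$ for which node $j$ is on the frontier of $A_k$, and let
$$m_d=\big|\{(t,j)\in B:\ t-d\in I_j\}\big|.$$
Say that the process is at *level* $d$ if it is in state $A_{t-d}$ in slot $t$. It starts at level $s$ and rises by one at each spoiled slot. At level $d$, it meets at most $m_d$ fresh coins, and it ends at this level if none shows an erasure. Thus,
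$$\sum_{s=1}^T\mathbb E\big[\min\{L_s,n'\}\mid(A_k)\big]\le\sum_{s=1}^T\ \sum_{d=s}^{s+n'-1}\ \prod_{i=s}^d\big(1-(1-q)^{m_i}\big).\tag{12}$$

Call level $i$ *light* if $m_i\le M=\ln n/(2\ln(p/r))$, and *heavy* otherwise. A light level contributes a factor of at most $1-n^{-1/2}$. The terms of (12) with more than $n^{2/3}$ light levels in $[s,d]$ therefore sum to at most $Tn'e^{-n^{1/6}}=O(T)$. Of the other terms, at most $2(T+n')n^{2/3}$ have $s$ or $d$ light. The number of terms with $s$ and $d$ both heavy is at most
$$\frac1{M^2}\sum_{0\le d-s<n'}m_sm_d\le\frac1{M^2}\sum_{\substack{(t,j),(t',j')\in B\\|t-t'|<2n'}}|I_j|\,|I_{j'}|.$$

The last sum has at most $4\alpha K^2n'T$ terms. A frontier node joins the unblocked process with probability at least $p$ in each step, so $\mathbb E[|I_j|^2]\le2/p^2$. By the Cauchy–Schwarz inequality, each term has mean at most $2/p^2$. Insert these bounds into (11) and (12), divide by $T$, and let $T\to\infty$. ∎

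## V. Discussion

Theorem 3 measures how far the fixed-target attack of [3] is from optimal on a line. For $K=1$, that attack adds at most $1/r-1/p$, while the optimal attack adds order $n/\ln^2n$. To raise the age by a constant factor, a stationary adversary needs order $n$ hops, while a moving one needs order $\ln n$. By Theorem 4, $o(\ln n)$ is insufficient in every network of Section IV.

As an example, let $N=N_{sub}=2$, so that $p=1/2$, $r=1/4$ and $\theta^*=\ln3$. With $K=\lfloor\log_3n\rfloor$ and $\alpha=1$, (1) gives $\kappa\approx0.262$ and an asymptotic increase of about $4.6\%$. With $K\gg\ln n$, the age doubles asymptotically. For $N=1$, $N_{sub}=2$ and $K=1$, the added age is $(1+o(1))\,\alpha n/(2\log_2^2n)$, compared with at most $1$ for a fixed hop.

The bounds meet because the same divergence arises on both sides. In Lemma 2, $D$ is the cost of making a blocked walker behave like a free one for one slot. In (6), $D$ is the product of the drag of a block and its exponent per blocked hop.

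Our results are asymptotic, and in two ranges we determine only the order of the added age. The first is bounded $K$ with $p<1$. There, the constant obtained from Lemma 7 is not explicit and may be very small for a weak adversary. The second is $K$ of order $\ln n$ outside case (a) of Theorem 2. The exact constants in these ranges remain open.

## VI. Conclusion

We determined the order of the worst-case age of a long lossy line under an oblivious adversary with limited reach and energy. The adversary gains by moving, and the age that it adds is of order $n\min\{1,K/\ln n\}^2$. In the ranges of Theorem 2, we also found the leading constant and attacks that achieve it. Finally, among networks with memoryless link activations of probability at least $p$, the line is the most vulnerable up to a constant factor.
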